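# Efficiency through Rarity: Unbounded-Horizon Verification of Linear Gaussian Systems and the Limits of Scalable Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

This work asks whether the state-space explosion in the formal analysis of discrete-time *stochastic hybrid systems* (SHS) belongs to the problem or only to the methods. We consider linear modes with nonsingular Gaussian noise, polytopic regions, and unbounded time horizons. The domain has radius $R$ in units of the noise. For a single mode, we give a randomized algorithm that computes reach-avoid probabilities within $\varepsilon$ in time polynomial in the dimension, the input length, $R$, and $1/\varepsilon$. No stability or sparsity is assumed, and a typical path may take exponentially long to reach any region. The algorithm extends to every fixed co-safe formula without "until" and to fixed sequences of reach-avoid tasks. We then prove two limits, both for polynomially bounded $R$: (i) one "until" nested under "eventually" makes single-mode verification NP-hard; and (ii) with two modes and free switching, approximating the optimal probability of reaching a box within a box is EXPTIME-complete. Hence, unconditionally, no deterministic method that approximates this probability scales polynomially with the dimension.

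## 1. Introduction

Stochastic hybrid systems describe physical processes that are driven by noise and steered by discrete decisions. In safety-critical applications, one needs guarantees on the probability that such a process meets a temporal specification. The main obstacle to computing them is the number $m$ of continuous variables.

Grid-based abstractions give such guarantees over bounded [2] and unbounded [3] horizons. Cauchi et al. [1] obtained much smaller abstractions for switched linear Gaussian systems by exploiting log-concavity, and verified models with more than ten variables. Their grids still grow exponentially with $m$. Recent abstractions [4, 5] and barrier certificates [6, 7] improve accuracy or storage, but have no polynomial bound on the cost of a prescribed accuracy. Convexity [8] and simulation [9, 10] scale well when the horizon is short or discounted. Over an unbounded horizon, however, a simulated path must be followed until the property is decided, and in high dimension this can take exponentially many steps.

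This paper studies which problems in the setting of [1] can be solved in time polynomial in $m$. Throughout, the noise is nonsingular, and the radius $R$ of the domain counts in unary. Our contributions are as follows.

- (i) We verify unbounded reach-avoid properties of any single mode in randomized polynomial time, with any number of polytopic obstacles and targets. With one polytope per region, the same holds for each fixed formula in a large fragment of co-safe LTL (Theorem 1).
- (ii) For these properties, we synthesize near-optimal strategies among those that switch only when the specification makes irreversible progress (Corollary 1).
- (iii) We show that single-mode verification is NP-hard for a fixed formula outside the fragment (Theorem 2).
- (iv) We show that approximating the optimal probability in the synthesis problem of [1] is EXPTIME-complete, already for two modes and plain reachability (Theorem 3).

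Several ideas behind (i) are classical. Rare visits of a mixing process come in nearly independent clusters [11, 12], and molecular dynamics exploits the resulting exponential exit times [13]. Sampling a union by first sampling one of its members is due to Karp, Luby and Madras [14]. Related estimators handle Gaussian excursions over a fixed time interval or domain [15, 16]. We combine these ideas with log-concave sampling and with a dichotomy that removes all assumptions on the drift. To our knowledge, this gives the first polynomial bound in $m$ for unbounded-horizon reach-avoid verification of these systems.

Earlier lower bounds related to (iv) concern black-box dynamics [17], succinct discrete models [18], or noiseless systems [19]. They do not apply to explicit linear modes with noise in every coordinate and a convex domain. Our reduction uses sum-check interactive proofs [20, 21], with the controller as prover and the noise as verifier.

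## 2. Problem Formulation

### 2.1 Stochastic Hybrid Systems

**Definition 1 (SHS).** A linear SHS is a tuple $\mathcal H=(A,F,G,\Upsilon,L)$. Here $A$ is a finite set of modes, $\Upsilon$ is a set of atomic propositions, and $L:\mathbb R^m\to2^\Upsilon$ is a labeling function. In mode $a$, the state evolves as
$$x(t+1)=F(a)x(t)+G(a)w(t),$$
where the $w(t)$ are independent standard Gaussian vectors.

We study $\mathcal H$ on a polytope $X$, from a given state $x(0)\in X$. Each proposition has a region in $X$, and $L(x)$ lists the regions that contain $x$. A region is a polytope unless stated otherwise. All data are rational, and polytopes are given by inequalities.

**Assumption 1.** $G(a)G(a)^T\succeq I$ for all $a$, and $|x|\le R$ on $X$ for a given integer $R\ge1$.

After rescaling, this holds whenever the noise covariances are nonsingular, as the discretization of [1] also requires.

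**Definition 2 (Switching strategy).** A switching strategy is a measurable rule that selects the mode $a(t)$ from the path $x(0),\dots,x(t)$.

### 2.2 Temporal Logic Specifications

Formulas of co-safe LTL are generated by
$$\varphi:=p\mid\neg p\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid\mathcal X\varphi\mid\varphi\,\mathcal U\varphi\mid\mathcal F\varphi,\qquad p\in\Upsilon,$$
with the usual semantics. A finite trace is a *good prefix* if all its infinite extensions satisfy $\varphi$. A DFA *for* $\varphi$ is a deterministic finite automaton that accepts exactly the good prefixes [22]. We write $Z$ for its states and take them all to be reachable, so the accepting set is closed under transitions.

### 2.3 Problem Statement

Let $z(t)$ be the DFA state after reading $L(x(0)),\dots,L(x(t))$. The *decision time* $T$ is the first $t$ at which $x(t)\notin X$ or $z(t)$ is accepting. The path satisfies $\varphi$ if $x(T)\in X$. We call this outcome the *verdict*.

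A standard normal variable exceeds $R$ with probability at least
$$\pi_0=2^{-(R+2)^2}.$$
Hence every step leaves $X$ with probability at least $\pi_0$, and $T$ is almost surely finite.

**Problem 1 (Verification).** Given a strategy, or a single mode, compute the probability of satisfying $\varphi$ within $\varepsilon$.

**Problem 2 (Synthesis).** Compute within $\varepsilon$ the supremum of this probability over all switching strategies.

### 2.4 Overview of Proposed Approach

We abstract time instead of space. A linear mode either leaves $X$ quickly or mixes quickly. In the second case, the automaton either makes progress quickly or waits for a rare event. We skip the wait by sampling the state at the rare event directly. We then run the process backwards to check that this is a first visit. All proofs are in Appendix A.

## 3. Preliminaries

We write $\|\cdot\|_1$ for the total variation norm of a signed measure. Two laws are *$\eta$-close* if they differ by at most $\eta$ on every event.

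### 3.1 Piecewise Local Automata

A *component* of a DFA is a strongly connected component of its transition graph.

**Definition 3 (Piecewise local DFA).** A DFA is piecewise local of order $k$ if any two runs that read the same $k$ letters, and stay in the same component, end in the same state.

A *step formula* is a Boolean combination of formulas $\mathcal X^jp$ with $j\le k$.

**Proposition 1.** *Let $\alpha,\alpha'$ range over step formulas. Every formula $\varphi$ generated by*
$$\psi:=\alpha\mid\psi\wedge\psi\mid\psi\vee\psi\mid\mathcal F\psi,\qquad
\varphi:=\psi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid(\alpha\wedge\neg\alpha')\,\mathcal U\,(\alpha'\wedge\varphi)$$
*has a piecewise local DFA of order $k$.*

Since $\mathcal X$ commutes with the other operators, this covers all co-safe formulas without $\mathcal U$. It also covers $\alpha\,\mathcal U\alpha'$ and sequences of such tasks, each starting when the previous one is first completed.

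### 3.2 Polyhedra and their Gaussian Measures

A Gaussian density restricted to a polyhedron is log-concave, and its maximizer solves a convex quadratic program. The algorithms for rounding, sampling and integrating log-concave functions therefore give the following.

**Fact 1 ([23, 24, 25]).** *Given a rational polyhedron $P$ with nonempty interior, a rational matrix $\Sigma\succ0$, and $\eta>0$, a randomized algorithm can do the following in time polynomial in the input length and $1/\eta$:*

1. *compute $\ln\mathcal N(0,\Sigma)(P)$ within $\eta$, with probability at least $1-\eta$;*
2. *draw from a law that is $\eta$-close to $\mathcal N(0,\Sigma)$ conditioned on $P$.*

## 4. SHS Abstraction as a Jump Process

**Stages.** Fix a piecewise local DFA of order $k$. A *stage* begins at time $0$ or when the run enters a new component. It ends when the run leaves that component or the path leaves $X$. A strategy is *staged* if it changes mode only at the beginning of a stage.

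Consider one stage, with component $C$ and mode $(F,G)$. Define the window $\xi(t)=(x(t-k),\dots,x(t))$. The *exit set* $D$ consists of the windows that have a point outside $X$, or whose labels cannot be read by any run inside $C$. We simulate the first $k$ steps of the stage directly and then reset the clock to $0$.

**Lemma 1.** *If the stage has not ended during these $k$ steps, then it ends at $T_D=\min\{t\ge1:\xi(t)\in D\}$. The continuous state and the DFA state at that time are determined by $\xi(T_D)$.*

**Escape or Mixing.** Fix $\eta\le1/2$ with $1/\eta$ an integer, and put $\kappa=(R/\eta)^2$ and $n_0=4m\kappa$. The covariance of $x(t)$ is $\Sigma_t=\sum_{j<t}F^jGG^T(F^j)^T$.

**Lemma 2.** *If $\|\Sigma_{n_0}\|>\kappa$, then $\Pr(T_D>n_0)\le\eta$. Otherwise*
$$\|F\|\le\sqrt\kappa,\qquad\|F^t\|\le2\sqrt\kappa\,2^{-t/n_0}\ \text{ for all }t,\qquad I\preceq\Sigma_\infty\preceq2\kappa I.$$

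**Jumps.** Let $\ell\ge n_0+k$ be the least integer with
$$\beta:=8R\kappa\sqrt m\;2^{-(\ell-k)/n_0}\le\frac{\eta\,\pi_0}{4\ell^2},\tag{1}$$
and put $t_0=2\ell^2/\eta^2$. Both $\ell$ and $t_0$ are polynomial in $m,R,k,1/\eta$.

In the second case of Lemma 2, the mode has a stationary Gaussian process, which we do not stop outside $X$. A *fresh visit* at time $t$ is the event
$$E_t=\{\xi(t)\in D,\ \ \xi(s)\notin D\text{ for }t-\ell\le s<t\}.$$
For the stationary process, let $\pi_D=\Pr(\xi(t)\in D)$ and $\theta=\Pr(E_t)$, and let $\nu$ be the law of $\xi(t)$ given $E_t$.

The *jump abstraction* follows the true path for $t_0$ steps. If $T_D\le t_0$, it returns $(T_D,\xi(T_D))$. Otherwise it returns $(t_0+W,\xi)$, where $W\ge1$ is geometric with parameter $\theta$ and $\xi\sim\nu$ is independent of $W$.

**Proposition 2.** *At least one of the following holds:*

- *(a) $\Pr(T_D>t_0)\le\eta$;*
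- *(b) $\|\Sigma_{n_0}\|\le\kappa$, $\ \theta\ge\pi_D/(8\ell)$, and the output of the jump abstraction is $4\eta$-close in law to $(T_D,\xi(T_D))$.*

The error in (b) does not accumulate over the wait, however long that is.

## 5. Computation of the Jumps

Suppose that $D$ is listed as a union of polyhedra $P_1,\dots,P_J$, which may overlap. We discard those with empty interior. Let $\mu_i$ be the stationary probability that $\xi(0)\in P_i$. A *trial* has four steps:

1. Choose $i$ with probability proportional to $\mu_i$.
2. Draw the stationary window $\xi(0)$ conditioned on $P_i$.
3. Draw the preceding $\ell$ states from their Gaussian conditional law given $\xi(0)$.
4. Report success if $P_i$ is the first polyhedron that contains $\xi(0)$ and the visit is fresh.

A trial succeeds with probability $\theta/\sum_i\mu_i$, and a successful window has law $\nu$. In case (b) of Proposition 2, the success probability is at least $1/(8\ell J)$, even when $\theta$ is exponentially small.

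**Proposition 3.** *One can sample from a law that is $O(\eta)$-close to that of $(T_D,\xi(T_D))$, in time polynomial in $R$, $k$, $1/\eta$, and the length of the input, including the list $P_1,\dots,P_J$. The constant in $O(\eta)$ is absolute.*

**Remark 1.** We describe the algorithm with exact Gaussian draws. It performs polynomially many linear operations and linear tests, on vectors whose densities are at most exponential in a polynomial of the parameters. Rounding to polynomially many bits therefore changes a test with exponentially small probability.

## 6. Correctness

Chaining the stages gives our main positive result.

**Theorem 1.** *Let Assumption 1 hold, and suppose that either*

- *(a) $\varphi=\neg red\ \mathcal U\ green$, where the two regions are arbitrary finite unions of polytopes; or*
- *(b) the regions are polytopes, and $\varphi$ is a fixed formula with a piecewise local DFA.*

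*Let there be a single mode or, more generally, one prescribed mode per component of the DFA. Then a randomized algorithm samples the decision time and the verdict from a law that is $\varepsilon$-close to their true joint law. Its running time is polynomial in the input length (hence in $m$), $R$, and $1/\varepsilon$.*

*Consequently, Problem 1 is solved with confidence $1-\delta$ in time polynomial in these quantities and $\log(1/\delta)$. The same holds for satisfaction within a deadline written in binary.*

In case (a), the degree of the polynomial is an absolute constant. In case (b), it depends on the formula. Some restriction on the formula is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Theorem 2.** *For $\varphi=\mathcal F\big(blue\wedge(\neg red\ \mathcal U\ green)\big)$, it is NP-hard to distinguish satisfaction probability at least $0.9$ from at most $0.1$. This holds under Assumption 1 with a single nilpotent mode, a box $X$, three polytopic regions, and $R$ polynomial in $m$.*

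## 7. Strategy Synthesis as a Game

A staged strategy makes at most $|Z|$ decisions, each of which may use the exact continuous state. Proposition 3 simulates the system from one decision to the next.

**Corollary 1.** *Under Assumption 1, in case (a) or (b) of Theorem 1, the optimal probability over staged strategies can be computed within $\varepsilon$, with confidence $1-\delta$, in time polynomial in the input length, $R$, $1/\varepsilon$, and $\log(1/\delta)$. A randomized staged strategy attains this optimum within $\varepsilon$ using polynomial time per decision.*

Free switching is much harder, because the controller can be made to play a long game against the noise. Linear constraints can force it to copy the sign of a noise variable only up to a margin, so it can bias the random bits of the game. We therefore need a game that tolerates biased bits. The next lemma is a form of the protocols in [20, 21].

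**Lemma 3.** *Fix a language in EXPTIME. From an input word, one can compute in polynomial time an initial memory, a Boolean circuit, and integers $\rho,d,H$, with $H$ in binary and $Hd(3/4)^\rho\le1/20$, that define the following game.*

*In each of $H$ rounds, Player 1 sends a message, Player 2 replies with a challenge in $\{0,1\}^\rho$, and the circuit updates the memory. Two flags, accept and reject, are $0$ until round $H$, when exactly one is set. Moreover:*

1. *If the word is in the language, Player 1 can force acceptance.*
2. *Otherwise, each round has at most $d$ "lucky" challenges, determined by the earlier rounds and the current message, and every play without a lucky challenge is rejected.*

**Theorem 3.** *Under Assumption 1, with $R$ in unary and $\varphi$ given by a DFA, Problem 2 can be solved in deterministic exponential time. It is EXPTIME-hard to distinguish optimal probability at least $0.9$ from at most $0.1$. This holds even when:*

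- *there are two modes, both with $G=I$, whose drift matrices differ in three entries;*
- *$\varphi=\mathcal F\,green$, and both $X$ and the green region are boxes;*
- *$R$ and the input length are polynomial in $m$.*

By the time hierarchy theorem, there is a constant $c>0$ such that no deterministic algorithm decides these instances in time $O(2^{m^c})$. This needs no complexity-theoretic conjecture. It applies to every deterministic method that returns accurate probability bounds, whether or not it uses a grid.

## 8. Case Studies

We report no experiments. Instead, we state what the theorems give in three examples.

**Case Study 1: Safety.** The verification examples of [1] ask whether a single mode stays in $X$ for $K$ steps. This is the event $T>K$ for an automaton that never accepts. Theorem 1 estimates its probability in time polynomial in $m$, $R$, and $\log K$.

**Case Study 2: Competing rare events.** Let $F=U/2$ with $U$ orthogonal, $G=I$, and $x(0)=0$. Take $b=\lceil\sqrt m\,\rceil$, $X=[-b,b]^m$, the green region $[1,b]^m$, and $\varphi=\mathcal F\,green$. The coordinates of $x(t)$ are independent and centered, with variance at most $4/3$. Each step therefore decides $\varphi$ with probability at most $2^{-m}+2me^{-3m/8}$, and simulating one path takes exponentially many steps. Since $R\le2m$, Theorem 1 applies in polynomial time.

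**Case Study 3: Strategy synthesis.** The synthesis example of [1] has two planar modes and the formula $\neg red\ \mathcal U\ green$. By Theorem 3, its analogue in arbitrary dimension is EXPTIME-complete, even with no red region.

## 9. Conclusions

For linear systems with nonsingular Gaussian noise, unbounded reach-avoid verification of a single mode has no curse of dimensionality, whereas synthesis with two freely switched modes provably has one. Our algorithm gives a statistical guarantee, unlike the certain bounds of [1], and its cost is polynomial in $R$ rather than $\log R$. We have not optimized its exponents, and we have not classified all co-safe formulas.

## References

[1] N. Cauchi, L. Laurenti, M. Lahijanian, A. Abate, M. Kwiatkowska, and L. Cardelli, "Efficiency through uncertainty: Scalable formal synthesis for stochastic hybrid systems," arXiv:1901.01576, 2019.

[2] A. Abate, J.-P. Katoen, J. Lygeros, and M. Prandini, "Approximate model checking of stochastic hybrid systems," *Eur. J. Control*, 2010.

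[3] I. Tkachev and A. Abate, "Characterization and computation of infinite horizon specifications over Markov processes," arXiv:1211.4346, 2012.

[4] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[5] M. Nazeri, F. B. Mathiesen, S. Soudjani, and A. Abate, "Data-driven factored abstractions of stochastic systems," arXiv:2611.24663, 2026.

[6] R. Mazouz, L. Laurenti, and M. Lahijanian, "Time-varying reach-avoid control certificates for stochastic systems," arXiv:2603.25816, 2026.

[7] B. Xue, "Sufficient and necessary continuous barrier-like conditions for discrete-time stochastic reach-avoid verification," arXiv:2609.23973, 2026.

[8] A. P. Vinod and M. M. K. Oishi, "Stochastic reachability of a target tube: Theory and computation," arXiv:1810.05217, 2018.

[9] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

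[10] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv:2303.03390, 2023.

[11] D. Aldous, *Probability Approximations via the Poisson Clumping Heuristic*, Springer, 1989.

[12] G. L. O'Brien, "Extreme values for stationary and Markov sequences," *Ann. Probab.*, 1987.

[13] C. Le Bris, T. Lelièvre, M. Luskin, and D. Perez, "A mathematical formalization of the parallel replica dynamics," *Monte Carlo Methods Appl.*, 2012.

[14] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, 1989.

[15] S. K. Au and J. L. Beck, "First excursion probabilities for linear systems by very efficient importance sampling," *Probab. Eng. Mech.*, 2001.

[16] R. J. Adler, J. H. Blanchet, and J. Liu, "Efficient Monte Carlo for high excursions of Gaussian random fields," *Ann. Appl. Probab.*, 2012.

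[17] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *J. Complexity*, 1989.

[18] M. L. Littman, "Probabilistic propositional planning: Representations and complexity," *AAAI*, 1997.

[19] V. D. Blondel and J. N. Tsitsiklis, "A survey of computational complexity results in systems and control," *Automatica*, 2000.

[20] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *J. ACM*, 1992.

[21] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, 2015.

[22] O. Kupferman and M. Y. Vardi, "Model checking of safety properties," *Formal Methods Syst. Des.*, 2001.

[23] M. Dyer, A. Frieze, and R. Kannan, "A random polynomial-time algorithm for approximating the volume of convex bodies," *J. ACM*, 1991.

[24] D. Applegate and R. Kannan, "Sampling and integration of near log-concave functions," *STOC*, 1991.

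[25] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization," *FOCS*, 2006.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Read the trace through a sliding window of $k+1$ letters, so that each step formula is a condition on one window. Call an automaton *ordered* if its only cycles are self-loops. We first build an ordered automaton over windows that reaches a closed set of accepting states exactly on the traces satisfying $\varphi$.

For $\psi$, we use standard formula progression. Given a window $\omega$, let $\partial_\omega\alpha$ be the truth value of $\alpha$, let $\partial_\omega\mathcal F\chi=\partial_\omega\chi\vee\mathcal F\chi$, and let $\partial_\omega$ commute with $\wedge$ and $\vee$. By induction on $\psi$, a trace satisfies $\psi$ exactly when its successive progressions reach *true*. After the first window, the state is a monotone Boolean function of the subformulas $\mathcal F\chi$. Each later step replaces every variable by a disjunction containing it, so this function can only increase. The automaton is therefore ordered.

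Products of ordered automata are ordered, which handles $\wedge$ and $\vee$. For the until formula, add a waiting state that loops on $\alpha\wedge\neg\alpha'$. On $\alpha'$ it moves as the initial state of the automaton for $\varphi$ does. Otherwise it moves to a rejecting sink.

Now feed the ordered automaton from a buffer that stores the last $k$ letters. Within a component of the combined automaton, the ordered part is constant, and $k$ letters determine the buffer. So the combined automaton is piecewise local of order $k$. Finally, declare accepting all states from which every infinite word leads to acceptance. The result accepts exactly the good prefixes. ∎

### A.2 Proof of Lemma 1

Suppose that the stage has not ended before time $t\ge1$. Then the run has read the labels of $x(t-k),\dots,x(t-1)$ inside $C$. By Definition 3, every run inside $C$ on these labels ends in $z(t-1)$. So $\xi(t)$ determines $z(t-1)$ and $z(t)$. Moreover, all $k+1$ labels can be read inside $C$ exactly when $z(t)\in C$. Hence the stage ends at $t$ exactly when $\xi(t)\in D$. ∎

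### A.3 Proof of Lemma 2

If $\|\Sigma_{n_0}\|>\kappa$, the projection of $x(n_0)$ on some unit vector has variance above $\kappa$. It lies in $[-R,R]$ with probability at most $2R/\sqrt{2\pi\kappa}\le\eta$.

Otherwise $\sum_{j<n_0}F^j(F^j)^T\preceq\Sigma_{n_0}\preceq\kappa I$. Thus $\|F^j\|\le\sqrt\kappa$ for $j<n_0$. Taking traces gives $\sum_{j<n_0}\|F^j\|^2\le m\kappa=n_0/4$, so $\|F^j\|\le1/2$ for some $1\le j<n_0$. For this $j$,
$$\|F^t\|\le\sqrt\kappa\,2^{-\lfloor t/j\rfloor}\le2\sqrt\kappa\,2^{-t/n_0}.$$
Finally, $\Sigma_\infty=\sum_{i\ge0}F^{ij}\Sigma_j(F^{ij})^T$ has norm at most $4\kappa/3$ and dominates $GG^T$. ∎

### A.4 Proof of Proposition 2

By Lemma 2, we may assume $\|\Sigma_{n_0}\|\le\kappa$. Since $\Sigma_\infty\succeq I$, we have $\pi_D\ge\pi_0$. In particular, (1) gives $\beta\le\pi_D/4$.

*Step 1: Mixing.* For $\Sigma\succeq I$, we have
$$\|\mathcal N(u,\Sigma)-\mathcal N(v,\Sigma)\|_1\le|u-v|.\tag{2}$$
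Let $t\ge s+\ell$. Compare the process with a copy whose state at time $s$ is drawn from $\mathcal N(0,\Sigma_\infty)$, and apply (2) at time $t-k$. Given the path up to time $s$, the law of $(\xi(t),\xi(t+1),\dots)$ then differs from the stationary law, in $\|\cdot\|_1$, by at most
$$\Delta_s=2\sqrt\kappa\,2^{-(\ell-k)/n_0}\big(|x(s)|+\sqrt{2m\kappa}\big).$$
The mean of $|x(s)|$ is at most

- $R$, if $x(s)\in X$;
- $R\sqrt\kappa+\sqrt{m\kappa}$, given a past with $x(s-1)\in X$;
- $\sqrt{2m\kappa}$, for the stationary process.

In each case the bracket has mean at most $4R\sqrt{m\kappa}$, so $\Delta_s$ has mean at most $\beta$.

*Step 2: Frequent visits.* On $\{T_D>s\}$ we have $x(s)\in X$. Hence
$$\Pr(T_D>s+\ell\mid T_D>s)\le1-\pi_D+\beta\le1-\pi_D/2,$$
which gives
$$\mathbb E\,T_D\le2\ell/\pi_D.\tag{3}$$
If $\pi_D>\eta/\ell$, Markov's inequality gives (a). From now on, assume $\ell\pi_D\le\eta$.

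*Step 3: Fresh visits.* Let $u_n$ be the stationary probability that at least one of $n$ consecutive windows lies in $D$. Then $\pi_D\le u_\ell\le\ell\pi_D\le1/2$. The increment $u_{n+1}-u_n$ is the probability of a visit preceded by $n$ non-visits. It is at most $\theta$ for $n\ge\ell$, so $u_{3\ell}-u_\ell\le2\ell\theta$.

By Step 1, the blocks $[1,\ell]$ and $[2\ell+1,3\ell]$ both contain a visit with probability at most $u_\ell^2+\beta$. Thus $u_{3\ell}\ge2u_\ell-u_\ell^2-\beta$, and
$$2\ell\theta\ge u_\ell(1-u_\ell)-\beta\ge\pi_D/4.$$

*Step 4: The exit rate is nearly constant.* For $t>t_0$, define the signed measure
$$e_t=\Pr(T_D=t,\ \xi(t)\in\cdot\,)-\theta\Pr(T_D\ge t)\,\nu.$$
Put $s=t-2\ell$. We bound $\|e_t\|_1$ by three terms.

First, $E_t$ depends only on windows from time $s+\ell$ onwards. By Step 1,
$$\big\|\Pr(T_D>s,\ E_t,\ \xi(t)\in\cdot\,)-\theta\Pr(T_D>s)\,\nu\big\|_1\le\beta\Pr(T_D>s).$$

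Second, $\{T_D=t\}\subseteq\{T_D>s\}\cap E_t$. On the difference, $\xi(t)\in D$ and $T_D=r$ for some $r$ with $s<r<t-\ell$. Since $x(r-1)\in X$ on $\{T_D\ge r\}$, Step 1 gives
$$\Pr(T_D=r,\ \xi(t)\in D)\le\pi_D\Pr(T_D=r)+\mathbb E[\mathbf 1_{T_D\ge r}\Delta_r]\le\pi_D\Pr(T_D=r)+\beta\Pr(T_D\ge r).$$

Third, $\theta\,(\Pr(T_D>s)-\Pr(T_D\ge t))\le\pi_D\Pr(s<T_D<t)$.

Now sum over $t$. Each $r$ occurs at most $\ell$ times in the second term, and each value of $T_D$ at most $2\ell$ times in the third. By (1) and (3),
$$\sum_{t>t_0}\|e_t\|_1\le3\ell\pi_D+(1+\ell)\beta\,\mathbb E\,T_D\le3\eta+4\ell^2\beta/\pi_0\le4\eta.$$

*Step 5: Comparison with the abstraction.* For $t>t_0$, let $S_t=\Pr(T_D\ge t)$. The corresponding quantity for the abstraction is $\hat S_t=S_{t_0+1}(1-\theta)^{t-t_0-1}$. Since $|S_{t+1}-(1-\theta)S_t|\le\|e_t\|_1$, we have
$$|S_t-\hat S_t|\le\sum_{t_0<r<t}(1-\theta)^{t-1-r}\|e_r\|_1.$$
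Therefore $\sum_{t>t_0}\theta|S_t-\hat S_t|\le4\eta$. The two laws agree on times up to $t_0$, so their $\|\cdot\|_1$-distance is at most
$$\sum_{t>t_0}\big(\|e_t\|_1+\theta|S_t-\hat S_t|\big)\le8\eta.$$
Hence they are $4\eta$-close. ∎

### A.5 Proof of Proposition 3

Simulate $t_0$ steps, and return the true pair if $T_D\le t_0$. Otherwise, if $\|\Sigma_{n_0}\|>\kappa$, return an arbitrary value. In the remaining case, solve the Lyapunov equation for $\Sigma_\infty$. The stationary covariance of any block of states is then rational and positive definite.

Put $n_1=8\ell J/\eta^3$, and use Fact 1 with accuracy $\eta/n_1$ to estimate each $\mu_i$ and to run $2n_1$ trials. Let $\hat\theta$ be the estimate of $\sum_i\mu_i$ times the success frequency in the first $n_1$ trials. Return $t_0$ plus a geometric variable with parameter $\hat\theta$, drawn by inversion, together with the first successful window among the other trials. If there is none, or if $\hat\theta\notin[\pi_0/(16\ell),1]$, return an arbitrary value. The running time is polynomial.

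In case (a) of Proposition 2, the output is exact except on an event of probability at most $\eta$.

In case (b), outside an event of probability $O(\eta)$, the estimates of the $\mu_i$ are accurate and all trials can be coupled with independent exact trials. These succeed with probability at least $1/(8\ell J)$, because $\sum_i\mu_i\le J\pi_D$. By Chebyshev's inequality, the success frequency in each batch has relative error at most $\eta$ with probability at least $1-\eta$. So, outside an event of probability $O(\eta)$, we have $\hat\theta=(1+O(\eta))\theta$ and an independent sample from $\nu$.

Geometric laws with parameters $\theta$ and $\hat\theta$ are $|\theta-\hat\theta|/\max(\theta,\hat\theta)$-close, as one sees by generating both from the same uniform variables. The output is thus $O(\eta)$-close to that of the jump abstraction, and Proposition 2 applies. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

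We first list the exit sets. In case (a), the DFA has a waiting state and two sinks, and $k=0$. The exit set of the waiting state is the union of the red polytopes, the green polytopes, and the half-spaces outside $X$. That of the rejecting sink consists of these half-spaces.

In case (b), suppose that $X$ and the $n$ regions in $\varphi$ have at most $f$ inequalities each. Classify points by the first violated inequality, if any, of each polytope. This partitions $\mathbb R^m$ into at most $(f+1)^{n+1}$ polyhedra with constant labels. Each exit set is a union of at most $(f+1)^{(n+1)(k+1)}$ products of them, which is polynomial for fixed $\varphi$.

A path has at most $|Z|$ stages. It is decided at time $0$ or at the end of a stage, since the accepting set is a union of components. Sample the stages in turn by Lemma 1 and Proposition 3, and add their durations. By the strong Markov property, the errors add up to $O(|Z|\eta)$. Taking $\eta$ to be a small constant times $\varepsilon/|Z|$ proves the first claim. Hoeffding's inequality with $O(\varepsilon^{-2}\log(1/\delta))$ samples proves the others.

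For Corollary 1, staged strategies control a Markov decision process whose horizon is the constant $h=|Z|$ and whose transitions are stages. Apply sparse sampling [9]. At each node, draw $n_2$ successors per mode, recurse, and take the best empirical mean.

With exact samples, each empirical mean of the true successor values errs by more than $\varepsilon$ with probability at most $2e^{-2n_2\varepsilon^2}$. There are at most $h(|A|n_2)^h$ such means, so a polynomial $n_2$ makes all of them accurate with probability $1-\varepsilon$. By induction on the depth, the value of each mode at the root is then known within $h\varepsilon$. Using Proposition 3 with $\eta=\varepsilon/(h(|A|n_2)^h)$ adds $O(\varepsilon)$ to the failure probability.

Choosing the best estimated mode at each stage loses $O(h^2\varepsilon)$ in total. Rescale $\varepsilon$, and take the median of $O(\log(1/\delta))$ runs to estimate the value. ∎

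### A.7 Proof of Theorem 2

Take a 3-SAT instance with $n$ clauses, where $n$ is large, and put $K=n^3$. The state consists of four delay lines $y^i_0,\dots,y^i_n$, for $i=0,1,2,3$. They start at $0$ and evolve as
$$y^i_0(t+1)=Kw^i_0(t),\qquad y^i_j(t+1)=y^i_{j-1}(t)+w^i_j(t).$$
Line $0$ is a clock. For $i,j\ge1$, the coordinate $y^i_j$ stands for literal $i$ of clause $j$. Let $X=[-2nK,2nK]^{4(n+1)}$, and define the regions within $X$ as follows.

- *blue:* $y^0_j\le-K$ for $1\le j\le n$, and $y^i_j+y^{i'}_{j'}\le0$ for each pair of complementary literals;
- *red:* $y^i_n\le K$ for $i=1,2,3$;
- *green:* $y^0_n\ge K$.

While all noise variables are at most $n^2/2$ in absolute value, a value changes by at most $K/2$ as it travels along a line.

*Unsatisfiable instances.* Each step leaves $X$ with probability at least $\Pr(w^0_0>2n)\ge e^{-3n^2}$. So, with probability $1-o(1)$, the path exits before time $e^{4n^2}$, and the noise bound holds until that time.

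Suppose that such a path satisfies $\varphi$, with the witnessing blue visit at time $t$. The clock excludes green at times $t,\dots,t+n-1$, so red fails at all of them. Hence every clause $j$ has a literal with $y^i_j(t)>K/2$. By the blue constraints, no two of these literals are complementary. This contradicts unsatisfiability, so the satisfaction probability is $o(1)$.

*Satisfiable instances.* Fix a satisfying assignment. Consider the following pattern of inputs over $n+1$ steps. During the first $n$ steps, true literals enter their lines in $[2K,3K]$, while false literals and the clock enter in $[-5K,-4K]$. In the last step, the clock enters in $[2K,3K]$. Under the noise bound, and inside $X$, this pattern produces a blue state, avoids red at that time and the next $n-1$ times, and then reaches green.

Disjoint blocks contain the pattern independently, each with probability at least $e^{-O(n)}$. So it occurs and runs its course within $e^{O(n)}$ steps with probability at least $0.95$. With probability $1-o(1)$, all noise variables in that period are at most $n$ in absolute value, which also keeps the path in $X$. ∎

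### A.8 Proof of Lemma 3

Let a Turing machine decide the language within $2^s$ steps on a cyclic tape of $2^s$ cells, where $s$ is polynomial. We may assume that it halts with a designated symbol in cell $0$ exactly when it accepts. Identify the cell contents, including the head state, with elements of the field $\mathbb F$ of order $2^\rho$, with blank equal to $0$. The local update rule is a polynomial $g$ of constant degree.

Let $f_t:\mathbb F^s\to\mathbb F$ be the multilinear extension of the tape at time $t$. Then
$$f_{t+1}(y)=\sum_{i,j,l\in\{0,1\}^s}\mathrm{eq}(y,j)\,\mathrm{succ}(i,j)\,\mathrm{succ}(j,l)\,g\big(f_t(i),f_t(j),f_t(l)\big).\tag{4}$$
Here $\mathrm{eq}$ and $\mathrm{succ}$ are the multilinear extensions of equality and cyclic successor. The first is a product over bits. The second is a sum of $s+1$ such products, one for each length of the carry.

The memory holds a counter, $O(s)$ field elements describing the current claim, and a bit recording any failed check. The first claim is that $f_{2^s}(0)$ is the designated symbol. A claim about $f_{t+1}$ is reduced to a claim about $f_t$ in $3s+1$ rounds.

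In each of the first $3s$ rounds, Player 1 sends a univariate polynomial $q$. It is meant to be the current sum from (4) with the next summation variable left free. The circuit checks that $q(0)+q(1)$ equals the claimed value. The challenge $r\in\mathbb F$ fixes that variable, and $q(r)$ becomes the claimed value of the remaining sum.

After these rounds, the claim concerns the summand at three points of $\mathbb F^s$. Let $\Gamma$ be the curve of degree at most two that passes through them at three fixed parameters. Player 1 sends a polynomial $q$ that is meant to be $f_t\circ\Gamma$. The circuit checks the claim using the values of $q$ at those parameters. After the challenge $r$, the new claim is $f_t(\Gamma(r))=q(r)$.

After $H=(3s+1)2^s$ rounds, the claim concerns $f_0$. The circuit checks it directly, since only the input cells are nonzero. It accepts exactly when all checks have passed. Messages are coefficient lists of degree at most $d=O(s)$, and some $\rho=O(s)$ gives $Hd(3/4)^\rho\le1/20$.

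If the first claim is true, sending the true polynomials forces acceptance. If the current claim is false and the check passes, then $q$ differs from the true polynomial. The next claim is then false unless $r$ is one of at most $d$ roots of their difference. These roots are the lucky challenges. ∎

### A.9 Proof of Theorem 3

*Upper bound.* Truncating the horizon at $\lceil\pi_0^{-1}\ln(3/\varepsilon)\rceil$ changes the optimal value by at most $\varepsilon/3$. By (2), for each DFA state, the finite-horizon value functions are Lipschitz in $x$ with constant $\max_a\|F(a)\|$. As in [2], we round the state to an exponentially fine grid, after reading its label. This changes the value by at most another $\varepsilon/3$. The resulting finite model has exponentially many states. Riemann sums give its transition probabilities to exponentially small error, and dynamic programming solves it in exponential time.

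For hardness, take the game of Lemma 3. The modes are $0$ and $1$, and the mode sequence will spell out a play.

*Frames.* The *record* of a round lists the message, then the challenge, then the values of all gates of the circuit, which include the new memory. Let $b\ge6$ be its length. A *well-formed frame* consists of $1110$, the $b$ record bits, and $2b+4$ spare bits, with a $0$ after each record bit and each spare bit. Its length is $\Lambda=6b+12$. In a sequence of well-formed frames, $111$ occurs only at the start of a frame.

There is a 3-CNF formula $\Psi$ of polynomial size, on two consecutive frames, which states that:

- the second frame is well formed;
- its gates are computed correctly from the memory in the first frame;
- its reject flag is $0$.

Frame $j$ consists of the modes $a((j-1)\Lambda),\dots,a(j\Lambda-1)$. We define modes at negative times so that frame $0$ is well formed and holds the initial memory, and frame $-1$ is all zeros. At time $t$, *position* $i\le2\Lambda$ refers to $a(t-i)$. Time $t$ is *marked* if the three oldest positions hold $111$.

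*Dynamics.* Put $\gamma=1+1/\Lambda$, $\lambda_1=\gamma^3$, and $\lambda_0=\gamma^{-1}$. In mode $a$, the coordinates are updated as follows, and each receives independent unit noise:
$$h\leftarrow\lambda_ah,\qquad y_1\leftarrow ah,\qquad\bar y_1\leftarrow(1-a)h,\qquad u\leftarrow0,\qquad v_1\leftarrow Ku,$$
$$y_i\leftarrow y_{i-1},\quad\bar y_i\leftarrow\bar y_{i-1}\quad(2\le i\le2\Lambda),\qquad v_i\leftarrow v_{i-1}\quad(2\le i\le\Lambda).$$
There is one further coordinate $c_g\leftarrow g(y,\bar y,v)$ for each *test* $g$. With $o=\bar y_{2\Lambda}+\bar y_{2\Lambda-1}+\bar y_{2\Lambda-2}$, the tests are the following linear forms.

- For each clause of $\Psi$: the sum of $o$ and the coordinates $y_i$ or $\bar y_i$ of its literals, with threshold $2E$.
- For each challenge position $i\le\Lambda$ of the second frame: $o+y_i-v_i$ and $o+\bar y_i+v_i$, each with threshold $-E$.

This fixes $m$. Choose an integer $B$ of polynomial size with $2m\Lambda(H+1)e^{-B^2/2}\le1/20$, and set
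$$E=13\Lambda B,\qquad K=4E,\qquad M=KB.$$
The box $X$ requires that $h\ge M$, that each $c_g$ is at least its threshold, and that all coordinates lie in $[-10^5M,10^5M]$. The green box further requires $y_i\ge2E$ at the three oldest positions and at the position of the accept flag in the older frame.

Initially $h=18M$, $y_i=Ma(-i)$, $\bar y_i=M-y_i$, $u=v_i=0$, and $c_g=M$. The drift matrices differ in three entries, and all sizes, including $R$, are polynomial.

*Effect of the noise.* Call a path *quiet* if all noise variables in its first $\Lambda(H+1)$ steps are at most $B$ in absolute value. This has probability at least $0.95$.

The *nominal* values of $y_i(t)$, $\bar y_i(t)$, and $v_i(t)$ are
$$a(t-i)h(t-i),\qquad(1-a(t-i))h(t-i),\qquad Ku(t-i),$$
where $h=M$ and $u=0$ at negative times. During these steps on a quiet path, each such coordinate is within $2\Lambda B$ of its nominal value. A test has at most six terms, so $c_g(t+1)$ is within $E$ of the nominal value of $g$ at time $t$. While the path is in $X$, a literal has nominal value $0$ if it is false and at least $M\ge4E$ if it is true.

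*Words in the language.* The controller writes well-formed frames with winning messages and correct gate values. At a challenge position, it plays $1$ exactly when $u(t)\ge0$. It sets all spare bits to $1$ if $h<18M$ at the start of the frame, and to $0$ otherwise. The record in frame $H+1$ is arbitrary.

Consider a quiet path. Over any part of a frame, $h$ is multiplied by a factor in $[1/3,21]$, and the noise contributes at most $21\Lambda B\le M/2$. The prefix $1110$ has gain $\gamma^8$, and each later pair of bits has gain $\gamma^{\pm2}$. So the gain of a whole frame is at least $\gamma^{2b}\ge5/4$ when the spare bits are $1$, and at most $\gamma^{-2b}\le4/5$ when they are $0$. By induction, $h\in[5M,400M]$ at the start of each frame. Hence $h\in[M,10^4M]$ throughout, and all coordinates stay in $[-10^5M,10^5M]$.

At unmarked times, $o$ has nominal value at least $M=KB$, so every test meets its threshold. At the marked times $\Lambda,\dots,H\Lambda$, every clause has a true literal, and both tests for each challenge bit have nonnegative nominal value. So the path stays in $X$ and is green at time $(H+1)\Lambda$. The optimal probability is at least $0.95$.

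*Words outside the language.* Fix any strategy. The bits at the message and challenge positions define a play of the game. Call a challenge *compatible* with frame $j$ if, at the corresponding times, $u\le1/2$ for each bit $0$ and $u\ge-1/2$ for each bit $1$.

These values of $u$ are independent standard normals, generated after the message has been written. Given the history up to that point, each challenge is compatible with probability at most $(3/4)^\rho$. So, with probability at least $0.9$, the path is quiet and no lucky challenge is compatible in any round. Consider such a path.

If frame $j-1$ is well formed, then time $j\Lambda$ is marked, and $o$ has nominal value $0$. Staying in $X$ through time $j\Lambda+1$ then has two consequences. First, every clause of $\Psi$ holds, since a false clause gives $c_g\le E$. Second, the written challenge is compatible, since a bit $0$ requires $Ku\le2E$ and a bit $1$ requires $Ku\ge-2E$.

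By induction, while the path stays in $X$, the tested frames are well formed and describe a correct play with no lucky challenge. By Lemma 3, such a play sets the reject flag in round $H$, which $\Psi$ forbids. So the path leaves $X$ by time $H\Lambda+1$.

A green state before the exit would occur at a marked time $t\le H\Lambda$. The three oldest positions then belong to frames $-1$ and $0$ or to frames already tested. So $t=(j+1)\Lambda$ for some $0\le j<H$, and frame $j$ is correct and has accept flag $1$. This is impossible before round $H$. Every strategy therefore succeeds with probability at most $0.1$. ∎
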